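\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\M{\mathcal{M}}
\def\D{\mathcal{D}}
\def\P{\mathcal{P}}
\def\A{\mathcal{A}}
\def\R{\mathbb{R}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\SPD}{\mathit{SPD}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title[The price of $k$-means clustering via Fr\'echet maps]{The price of $k$-means clustering via Fr\'echet maps: Linear lower and upper bounds for SPD matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fr\'echet Map Clustering, due to Shi, Charon, Mang, Labate and Azencott, replaces each point of a manifold by the $p$-th powers of its distances to $\ell$ reference points and then applies Euclidean $k$-means. We determine how well it can approximate intrinsic $k$-means on $\SPD(n)$, $n\geq2$, with the affine-invariant metric, in the worst case over weighted datasets and with the Euclidean problem solved exactly. There are datasets on which every choice of $p\geq1$ and of reference points, in any number, loses a factor arbitrarily close to $\lfloor k/2\rfloor+1$, or more. For $p=1$ this is asymptotically sharp, since $k$ suitable reference points achieve $k/2+O(\sqrt k)$. For every $p\geq1$ the best factor is $\Theta(k)$. With fewer than $\lfloor k/2\rfloor$ reference points no finite factor is possible, while $k-1$ suffice for one. In Euclidean space, by contrast, $O(\log k)$ reference points give any fixed factor above $1$. Finally, for $p=1$, a guarantee of recovering $k$ clusters of equal weight in balls of radius $r$ needs centers $\Theta(\sqrt k)\,r$ apart.
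\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Covariance and correlation matrices are routinely grouped by the $k$-means method. They belong to the manifold $\SPD(n)$ of symmetric positive definite matrices, whose affine-invariant geometry is curved. Each centroid update in Lloyd's algorithm \cite{lloyd} then becomes an optimization problem of its own, and it is tempting to move the data to a Euclidean space first.

Shi, Charon, Mang, Labate and Azencott \cite{shi} proposed a simple way to do so, called \emph{Fr\'echet Map Clustering} ({\bf FMC}). One chooses reference points $R_1,\dots,R_\ell$ and an order $p\geq1$, sends $x$ to $(d(R_1,x)^p,\dots,d(R_\ell,x)^p)$, and runs Euclidean $k$-means on the images. In their experiments this is much faster than intrinsic $k$-means and about as accurate, provided that the reference points are placed well. Their placement rules are heuristic, and they ask for rules with provable guarantees \cite[Section 1.2]{shi}.

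This paper determines how strong such a guarantee can be. We let the rule see the whole dataset, know the optimal clustering, and use any matrices of $\SPD(n)$ as reference points. We then compare the intrinsic cost of the partition that is optimal for the images with the intrinsic optimum. Even this ideal rule loses a factor of about $k/2$, and it cannot work with substantially fewer reference points than clusters.

The obstruction comes from negative curvature. Place $k/2$ pairs of clusters around a large circle in a hyperbolic plane inside $\SPD(n)$. We show that each reference point, on or off this plane, can tell apart the members of at most one pair. Every reference point, however, registers outward displacements. Euclidean $k$-means therefore merges a poorly resolved pair and spends the freed centroid on radial noise.

\subsection{Contributions}

Let $\A_p(k,\ell)$ be the best worst-case approximation factor of FMC with $k$ clusters, order $p$ and at most $\ell$ reference points. Datasets are weighted and the Euclidean problem is solved exactly (Definition~\ref{d:factor}). The following hold on $\SPD(n)$ for all $n\geq2$ and $k\geq2$.
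\begin{itemize}
\item For $p=1$ we find {\bf the asymptotically exact factor}:
\[
\lfloor k/2\rfloor+1\ \leq\ \A_1(k,\infty)\ \leq\ \A_1(k,k)\ \leq\ k/2+2\sqrt k+2 .
\]
The lower bound holds for all $p\geq1$, and $\A_p(k,2k-2)\leq 9k$ (Theorems~\ref{t:upper1}--\ref{t:lower}).
\item {\bf The number of reference points must be linear in $k$.} For every $p\geq1$, the factor $\A_p(k,\ell)$ is infinite if $\ell<\lfloor k/2\rfloor$ and finite if $\ell\geq k-1$. On the three-dimensional manifold $\SPD(2)$ the threshold is exactly $k-1$ (Theorems~\ref{t:upperp} and~\ref{t:lower}).
\item For $k$ clusters of equal weight in balls of radius $r$, FMC with $p=1$ can be made exact when the centers are more than $(2\sqrt k+2)r$ apart. At separation $(1-o(1))\sqrt k\,r$ it can fail for all reference points and all $p\geq 1$, on data where intrinsic $k$-means is exact (Theorem~\ref{t:balls}).
\end{itemize}

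\subsection{Limitations}
\begin{itemize}
\item The lower bounds are worst-case statements and use very ill-conditioned matrices. They do not contradict the experiments of \cite{shi}. They concern global minimizers of the Euclidean objective, and say nothing about its other local minima.
\item The upper bounds place the reference points using the optimal centers. For $p=1$, approximately optimal centers may be used instead, with a proportional loss.
\item We do not determine the leading constant for $p>1$. A factor of about two remains in the separation threshold and, for $n\geq3$, in the least number of reference points.
\end{itemize}

\subsection{Related Work}

The theory in \cite{shi} covers invertibility and separability of balls in Euclidean space, and local invertibility on $\SPD(n)$. For example, $n(n+1)$ generic reference points give an immersion for $p=2$ \cite[Theorem 5]{shi}. Our results show that no number of reference points depending only on $n$ controls the clustering cost for all $k$. We know of no earlier bound, upper or lower, on the approximation factor of FMC on $\SPD(n)$. Our examples extend the numerical test of \cite[Section 4.2]{shi}, which has two close pairs of balls far from the identity.

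In Euclidean space, Makarychev, Makarychev and Razenshteyn \cite{mmr} proved that a random projection to dimension $O(\eps^{-2}\log(k/\eps))$ preserves all $k$-means costs within $1+\eps$. Distant reference points imitate an orthogonal projection, so that many reference points give FMC the factor $1+O(\eps)$ there. The same paper uses widely spaced pairs of points to show that its bound is tight for Gaussian projections.

The closest precedent for our lower bounds is due to Bartal, Linial, Mendel and Naor \cite{blmn}. They bound the distortion of embeddings by distances to subsets on tree-like finite metrics, by playing short tails, which many coordinates see, against branchings, which few coordinates see. The need for a landmark at each pair of sibling leaves of a tree is also classical \cite{krr}. We use both ideas. The new difficulty is that reference points range over a symmetric space of arbitrary rank, which is far from being a tree. Proposition~\ref{p:key} deals with this.

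The upper bounds adapt known tools: moving points to their optimal centers \cite{cohen}, Busemann coordinates \cite{horopca}, the exchange argument for optimal designs \cite{kw,madan}, and a dual certificate for the $k$-means linear program \cite{awasthi}.

\subsection{Layout}

Section~\ref{s:background} defines the approximation factor and gives the upper bounds. Section~\ref{s:spd} studies Fr\'echet maps of $\SPD(n)$ along a hyperbolic plane and derives the lower bounds. Section~\ref{s:conclusion} concludes. The longer proofs are in the appendices.

\section{Background and general framework}\label{s:background}

In this section $(\M,d)$ is any Cartan--Hadamard manifold. Throughout the paper $k\geq2$.

\subsection{Intrinsic and Euclidean costs}

A \emph{dataset} is a finite set $\D\subset\M$ with positive weights $w(x)$, which play the role of multiplicities. Partitions of $\D$ have at most $k$ clusters. For a partition $\P$ and a map $F:\D\to\R^\ell$, set
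\[
J(\P)=\sum_{C\in\P}\min_{c\in\M}\sum_{x\in C}w(x)\,d(x,c)^2,
\qquad
E_F(\P)=\sum_{C\in\P}\min_{z\in\R^\ell}\sum_{x\in C}w(x)\,|F(x)-z|^2,
\]
and let $J^*=\min_\P J(\P)$. These are the objectives that Lloyd's algorithm decreases. (The dispersion reported in \cite{shi} also divides each term by the size of its cluster.)

\begin{definition}\label{d:factor}
Given $p\geq1$ and reference points $R_1,\dots,R_\ell\in\M$, with $\ell\geq1$ and repetitions allowed, the Fr\'echet map is $F(x)=(d(R_i,x)^p)_{i\leq\ell}$. An \emph{FMC partition} is a minimizer of $E_F$. We put
\[
\A_p(k,\ell)=\sup_{|\D|>k}\ \inf_{R}\ \max_{\P}\ J(\P)/J^*,
\]
where $R$ runs over lists of at most $\ell$ reference points and $\P$ over their FMC partitions. For $\ell=\infty$, all finite lists are allowed.
\end{definition}

For functions $g$ on $\D\times\D$ we use the seminorm
\[
\|g\|_\P^2=\sum_{C\in\P}\frac1{2w(C)}\sum_{x,y\in C}w(x)w(y)\,g(x,y)^2 .
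\]
It satisfies
\begin{equation}\label{e:pair}
E_F(\P)=\big\|\,|F(x)-F(y)|\,\big\|_\P^2,\qquad J(\P)\leq\|d\|_\P^2 .
\end{equation}
The identity is elementary. For the inequality, let $c$ be the Fr\'echet mean of $C$. The variance inequality \cite{sturm} states that $\sum_{y\in C}w(y)d(x,y)^2\geq\sum_{y\in C}w(y)d(c,y)^2+w(C)d(x,c)^2$ for every $x$, and we average it over $x\in C$.

\subsection{Reference points with a guarantee}

For $p=1$, the cluster centers themselves are good reference points.

\begin{theorem}\label{t:upper1}
Let $F$ be the Fr\'echet map of order $1$ with reference points $c_1,\dots,c_k$, and let $K=\sum_xw(x)\min_id(x,c_i)^2$. If $E_F(\P)\leq\nu\min E_F$, then
\[
J(\P)\leq\tfrac12\big(\sqrt{\nu k}+2\big)^2K .
\]
In particular, $\A_1(k,k)\leq k/2+2\sqrt k+2$.
\end{theorem}

\begin{proof}
Write $\delta(x)=\min_id(x,c_i)$. The map $F$ is $\sqrt k$-Lipschitz, so assigning each point to its nearest $c_i$ shows that $\min E_F\leq kK$. If $x,y$ are assigned to $c_i,c_j$ with $i\neq j$, then
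\[
\sqrt2\,|F(x)-F(y)|\geq\big(d(c_i,y)-\delta(x)\big)+\big(d(c_j,x)-\delta(y)\big)\geq2\big(d(x,y)-\delta(x)-\delta(y)\big).
\]
Hence $d(x,y)\leq|F(x)-F(y)|/\sqrt2+\delta(x)+\delta(y)$, which also holds when $i=j$. Each of the last two terms has seminorm $\sqrt{K/2}$. By \eqref{e:pair}, $\sqrt{J(\P)}\leq\sqrt{\nu kK/2}+2\sqrt{K/2}$. Optimal centers give $K=J^*$.
\end{proof}

For $p>1$ the map $F$ is not globally Lipschitz. We then send the reference points far out along geodesics through pairs of centers. These are the geodesics used in \cite[Algorithm 4]{shi}, but only $O(k)$ of them are selected.

\begin{theorem}\label{t:upperp}
For all $p\geq1$ and $\ell\geq k-1$,
\[
\A_p(k,\ell)\leq\Bigg(1+2\sqrt{\frac{(k-1)\ell}{\ell-k+2}}\Bigg)^2 .
\]
In particular, $\A_p(k,k-1)\leq(2k-1)^2$ and $\A_p(k,2k-2)\leq9k$.
\end{theorem}

The proof is given in Appendix~\ref{a:upperp}.

\section{SPD matrices}\label{s:spd}

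From now on $\M=\SPD(n)$ with $n\geq2$, and $d(R,P)^2=\sum_i\log^2\mu_i$, where the $\mu_i$ are the eigenvalues of $R^{-1}P$. No constant below depends on $n$.

\subsection{A hyperbolic plane in $\SPD(n)$}

All our datasets lie in
\[
\Hy=\{\diag(A,I_{n-2}):\ A\in\SPD(2),\ \det A=1\},
\]
whose points we identify with their blocks $A$. This surface is totally geodesic, and $\rho=d/\sqrt2$ makes it a hyperbolic plane of curvature $-1$. Lengths, gradients and Lipschitz constants in $\Hy$ refer to $\rho$. Polar coordinates about $o=I$ are
\[
A(s,\theta)=\cosh s\;I+\sinh s\;U_\theta,\qquad
U_\theta=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},
\]
and the distance $\rho$ between $A(s,\theta)$ and $A(s,\theta')$ is given by
\begin{equation}\label{e:chord}
\sinh(\rho/2)=\sinh s\;\big|\sin\big((\theta-\theta')/2\big)\big| .
\end{equation}
Congruences by $\diag(Q,I_{n-2})$ with $Q\in \mathit{SL}(2)$ are isometries of $\SPD(n)$. They preserve $\Hy$ and act transitively on its unit tangent vectors. We also note that for a $2\times2$ matrix $B\succeq0$ there are $\chi\in[0,1]$ and an angle $\psi$ with
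\begin{equation}\label{e:trace}
\Tr(U_\theta B)=\chi\cos(\theta-\psi)\Tr B\qquad\text{for all }\theta .
\end{equation}

\subsection{Properties of the Fr\'echet map along $\Hy$}

We study one coordinate at a time, in slightly greater generality than needed.

\begin{definition}
A \emph{feature} is the restriction to $\Hy$ of $f=\varphi(d(R,\cdot))$, where $R\in\SPD(n)$ and $\varphi:[0,\infty)\to\R$ is convex, strictly increasing and $C^1$. Given $h>0$, we write $\Omega$ for the closed disc of radius $2h$ about $o$, and $\Lambda_f$ for the Lipschitz constant of $f$ on $\Omega$.
\end{definition}

Features are convex along geodesics and $C^1$ away from $R$. Their class is invariant under the congruences above. Since $d(R,\cdot)^2$ is strictly convex, $\Lambda_f>0$.

The first step is to bound a feature from below by a Busemann function, using the classical description of these by minors (see \cite[Chapter II.10]{bh}). The important point is that the matrices $T_j$ are nested.

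\begin{lemma}\label{l:minorant}
Let $f$ be a feature with $R\neq o$. There are $\gamma_1,\dots,\gamma_{n-1}\geq0$ and $2\times2$ matrices $0\preceq T_1\preceq\dots\preceq T_{n-1}\preceq I$ such that, with $B_j=T_j-(\det T_j)I$ and $\sigma_j=\Tr B_j$,
\begin{equation}\label{e:minorant}
f(A)-f(o)\geq\sum_j\gamma_j\log\big(1-\sigma_j+\Tr(AB_j)\big)\qquad(A\in\Hy).
\end{equation}
Moreover $B_j\succeq0$, $\sigma_j\leq1$, and the derivative of $f$ at $o$ along $U_\theta$ is $\sum_j\gamma_j\Tr(U_\theta B_j)$.
\end{lemma}

\begin{proof}
Put $D=d(R,o)$ and write $R=\sum_ie^{-D\xi_i}v_iv_i^{\mathsf T}$, where the $v_i$ are orthonormal, $\xi_1\geq\dots\geq\xi_n$ and $\sum\xi_i^2=1$. Let $V_j$ have columns $v_1,\dots,v_j$. Let $P=\diag(A,I_{n-2})$, and let $\mu_1\geq\dots\geq\mu_n$ be the eigenvalues of $R^{-1}P$. Cauchy interlacing gives
\[
\sum_{i\leq j}\log\mu_i\geq\log\frac{\det(V_j^{\mathsf T}PV_j)}{\det(V_j^{\mathsf T}RV_j)}=\log\det(V_j^{\mathsf T}PV_j)+D\sum_{i\leq j}\xi_i,
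\]
with equality for $j=n$, where $\det P=1$. By Cauchy--Schwarz and summation by parts,
\[
d(R,P)\geq\sum_i\xi_i\log\mu_i\geq D+\sum_{j<n}(\xi_j-\xi_{j+1})\log\det(V_j^{\mathsf T}PV_j).
\]
Let $T_j$ be the upper left $2\times2$ block of the projector $V_jV_j^{\mathsf T}$. These blocks are nested. Since $\det(A-I)=-\Tr(A-I)$, Sylvester's identity gives
\[
\det(V_j^{\mathsf T}PV_j)=\det\big(I+(A-I)T_j\big)=1+\Tr\big((A-I)B_j\big).
\]
Convexity of $\varphi$ now yields \eqref{e:minorant} with $\gamma_j=\varphi'(D)(\xi_j-\xi_{j+1})$. If $T_j$ has eigenvalues $u,u'\in[0,1]$, then $B_j$ has eigenvalues $u(1-u')$ and $u'(1-u)$, and $1-\sigma_j=uu'+(1-u)(1-u')\geq0$. Finally, \eqref{e:minorant} is an equality at $o$, so its two sides have the same derivative there.
\end{proof}

Define the \emph{angular slope} of $f$ on the circle of radius $h$ by
\[
\tau_f(\theta)=|\partial_\theta f(A(h,\theta))|/\sinh h,
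\]
omitting the angle, if any, at which $A(h,\theta)=R$. Our main geometric estimate says that this slope is negligible outside one short arc.

\begin{proposition}\label{p:key}
For $\eps\in(0,1)$ and $\eta\in(0,\pi]$ there is $h_0=h_0(\eps,\eta)$ with the following property. For every $h\geq h_0$ and every feature $f$, any two angles at which $\tau_f>\eps\Lambda_f$ are at circular distance less than $\eta$.
\end{proposition}

The proof is in Appendix~\ref{a:key}. The error has to be relative to $\Lambda_f$, because the distance to a reference point far from $\Hy$ can be almost constant on $\Omega$. We deduce that a feature resolves at most one of many pairs.

\begin{lemma}\label{l:pairs}
Let $q\geq1$ be an integer and $\eps\in(0,1)$. For $h$ large there are $a_1,b_1,\dots,a_q,b_q\in\Omega$ such that these points and $o$ have mutual distances at least $1$, and every feature satisfies
\[
|f(a_i)-f(b_i)|\leq\Lambda_f\ \text{ for all }i,\qquad
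|f(a_i)-f(b_i)|\leq\eps\Lambda_f\ \text{ for all but at most one }i .
\]
\end{lemma}

\begin{proof}
Take $a_i=A(h,2\pi i/q)$ and $b_i=A(h,2\pi i/q+\omega)$, with $\omega\in(0,\pi]$ chosen so that $\rho(a_i,b_i)=1$. By \eqref{e:chord}, $\omega\to0$ and all other distances tend to infinity as $h\to\infty$. The arc from $a_i$ to $b_i$ has length $\omega\sinh h\leq\pi\sinh(1/2)<2$. For large $h$, different arcs are separated by an angle of at least $\pi/q$. By Proposition~\ref{p:key}, $\tau_f\leq\eps\Lambda_f/2$ on all arcs but one, and we integrate along them.
\end{proof}

In contrast, every feature grows at nearly its full slope towards a distant circle. For an integer $t\geq4$ and $S>0$, put
\begin{equation}\label{e:outer}
y_j=A(S,2\pi j/t)\quad(1\leq j\leq t),\qquad G_f=\frac1{tS}\sum_{j=1}^t\big(f(y_j)-f(o)\big).
\end{equation}

\begin{lemma}\label{l:outer}
If $S$ is large in terms of $h$ and $t$, then $G_f\geq(1-3/t)\Lambda_f$ for every feature $f$.
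\end{lemma}

This is proved in Appendix~\ref{a:outer}.

\subsection{Lower bounds for every choice of reference points}

For a list of features $F=(f_1,\dots,f_\ell)$, write $\Lambda_F^2=\sum_i\Lambda_{f_i}^2$. The next result, proved in Appendix~\ref{a:noise}, turns a poorly resolved pair into a bad clustering. Its dataset consists of $k$ heavy points together with the light points $y_j$.

\begin{proposition}\label{p:noise}
Let $x_1,\dots,x_k\in\Omega$ have mutual distances at least $\Delta>0$, and let $\kappa>0$ and $\eps\in(0,1)$. There is a dataset in $\Hy$, with more than $k$ points, that has the following property. If a list of features satisfies
\begin{equation}\label{e:weak}
\min_{i\neq i'}|F(x_i)-F(x_{i'})|^2\leq\kappa\Delta^2\Lambda_F^2,
\end{equation}
then every minimizer $\P$ of $E_F$ has $J(\P)\geq(1-\eps)(1+1/\kappa)J^*$.
\end{proposition}

\begin{theorem}\label{t:lower}
Let $n,k\geq2$ and $q=\lfloor k/2\rfloor$.
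\begin{enumerate}
\item For every $L<q+1$ there is a dataset in $\SPD(n)$ with $J^*>0$ on which, for all $p\geq1$ and all finite lists of reference points, every FMC partition has $J(\P)\geq LJ^*$.
\item For lists of fewer than $q$ reference points, the same holds for every $L<\infty$.
\item If $n=2$, statement (2) holds for lists of fewer than $k-1$ reference points.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1) and (2), let the $x_i$ be the $2q$ points of Lemma~\ref{l:pairs}, together with $o$ if $k$ is odd, and let $\Delta=1$. Summing over the features gives
\begin{equation}\label{e:budget}
\sum_{i=1}^q|F(a_i)-F(b_i)|^2\leq(1+q\eps^2)\Lambda_F^2 .
\end{equation}
So \eqref{e:weak} always holds with $\kappa=1/q+\eps^2$. If $\ell<q$, some pair is exceptional for none of the features, and \eqref{e:weak} holds with $\kappa=\eps^2$. In both cases we apply Proposition~\ref{p:noise} with $\eps$ small.

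For (3), take $x_i=A(h,\theta_i)$ with $\theta_i=2\pi i/k$. A reference point has the form $R=e^uA_0$ with $A_0=A(s,\psi)\in\Hy$, and $d(R,\cdot)^2=2u^2+2\rho(A_0,\cdot)^2$ on $\Hy$. Thus its feature is a function of $\rho(A_0,\cdot)$. For all but at most one $i$ we have $\cos(\theta_i-\psi)\leq\cos(\pi/k)$. For these indices, the hyperbolic law of cosines gives
\[
1-\cos(\pi/k)\leq\frac{\cosh\rho(A_0,x_i)}{\cosh h\cosh s}\leq2 .
\]
Their distances to $A_0$ therefore differ by at most a constant $C_k$ depending only on $k$. Given two such points, move the farther one towards $A_0$ until the distances agree. It stays in $\Omega$ if $h\geq C_k$, so $|f(x_i)-f(x_{i'})|\leq C_k\Lambda_f$. If $\ell\leq k-2$, two indices are exceptional for no feature, and \eqref{e:weak} holds with $\kappa=C_k^2/\Delta^2$. By \eqref{e:chord}, we can make $\Delta$ arbitrarily large by increasing $h$.
\end{proof}

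\begin{remark}
The proof applies to all lists of features. Giving each reference point its own positive weight or its own order $p\geq1$ therefore does not help.
\end{remark}

\subsection{Clusters contained in disjoint balls}

The failure does not depend on outliers or on unequal cluster sizes. Call a dataset \emph{$\lambda$-separated} if it consists of $k$ groups of equal total weight, contained in closed balls $B(c_i,r)$ of a common radius $r>0$, with $d(c_i,c_j)\geq\lambda r$ for $i\neq j$.

\begin{theorem}\label{t:balls}
Let $n\geq2$.
\begin{enumerate}
\item If $\lambda>2\sqrt k+2$, the groups of any $\lambda$-separated dataset form the only FMC partition for $p=1$ and the reference points $c_1,\dots,c_k$.
\item For $\eps\in(0,1)$ and $k\geq k_0(\eps)$, there is a $(1-\eps)\sqrt k$-separated dataset in $\SPD(n)$ whose groups form the only minimizer of $J$, but are not an FMC partition for any $p\geq1$ and any reference points.
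\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:balls}.

\section{Conclusion and future perspectives}\label{s:conclusion}

With an exact Euclidean solver, the worst-case loss of FMC on $\SPD(n)$ is governed by the number of clusters, uniformly in $n\geq2$.
\begin{itemize}
\item Taking $p=1$ and one reference point at each optimal center is asymptotically the best possible rule. Further reference points and higher orders cannot improve the leading term $k/2$.
\item Any finite guarantee needs $\Omega(k)$ reference points. The logarithmic dimension reduction of Euclidean $k$-means has no counterpart among these Fr\'echet maps.
\end{itemize}
It would be interesting to find the leading constant for $p=2$ and the exact number of reference points needed for $n\geq3$. Our lower bounds rely on the convexity of the features and on applying $k$-means to them directly. Bounded transforms of the distances, or a learned linear map applied after $F$, are not covered and might do better.

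\appendix

\section{Proof of Theorem \ref{t:upperp}}\label{a:upperp}

Let $c_1,\dots,c_k$ be optimal centers, and let $\pi(x)$ be the center assigned to $x$. The centers are distinct because $J^*>0$. For $i<j$, let $g$ be the unit-speed ray from $c_j$ through $c_i$. Its Busemann function $b(x)=\lim_{s\to\infty}(d(g(s),x)-s)$ is $1$-Lipschitz and satisfies $b(c_j)-b(c_i)=d(c_i,c_j)$. Attach to $b$ the vector $(b(c_m)-b(c_k))_{m<k}$. These vectors span a space of some dimension $r$ with $1\leq r\leq k-1$, in which we work.

\vskip1ex
$\bullet$ \textbf{Selection of the rays.} Choose $\ell$ of these functions $b_1,\dots,b_\ell$, with repetitions allowed, whose vectors $v_1,\dots,v_\ell$ maximize the determinant of $M=\sum_mv_mv_m^{\mathsf T}$. Since $\ell\geq r$, the matrix $M$ is invertible. Let $v$ be any vector of the family, and put $\tau=v^{\mathsf T}M^{-1}v$. Exchanging $v_m$ for $v$ multiplies the determinant by
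\[
(1-v_m^{\mathsf T}M^{-1}v_m)(1+\tau)+(v_m^{\mathsf T}M^{-1}v)^2\leq1 .
\]
Summing over $m$ gives $(\ell-r)(1+\tau)+\tau\leq\ell$, that is, $\tau\leq r/(\ell-r+1)$. Also $\langle v,z\rangle^2\leq\tau\,z^{\mathsf T}Mz$ for all $z$, by Cauchy--Schwarz. Since $b(c_j)-b(c_i)$ is a linear function of the vector attached to $b$, the $1$-Lipschitz map $\Phi=\ell^{-1/2}(b_1,\dots,b_\ell)$ satisfies
\begin{equation}\label{e:design}
d(c_i,c_j)^2\leq\Gamma\,|\Phi(c_i)-\Phi(c_j)|^2,\qquad\Gamma=\frac{(k-1)\ell}{\ell-k+2}.
\end{equation}

\vskip1ex
$\bullet$ \textbf{Comparison of costs.} Let $\P$ minimize $E_\Phi$. Then $E_\Phi(\P)\leq J^*$, and Minkowski's inequality gives $E_{\Phi\circ\pi}(\P)\leq4J^*$. By \eqref{e:pair} and \eqref{e:design}, the intrinsic cost of $\P$ for the moved points $\pi(x)$ is at most $4\Gamma J^*$. Using their cluster means as centers for the original points, we get $\sqrt{J(\P)}\leq(1+2\sqrt\Gamma)\sqrt{J^*}$.

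\vskip1ex
$\bullet$ \textbf{Finite reference points.} Let $g_m$ be the ray of $b_m$, and take $R_m=g_m(s)$. As $s\to\infty$, we have $(d(R_m,x)^p-s^p)/(ps^{p-1})\to b_m(x)$. Hence $E_F/(\ell p^2s^{2p-2})\to E_\Phi$ on each of the finitely many partitions. For large $s$, every minimizer of $E_F$ therefore minimizes $E_\Phi$. This proves the bound.

For $\ell=k-1$ we have $\Gamma=(k-1)^2$. For $\ell=2k-2$ we have $\Gamma\leq2(k-1)$, and $(1+\sqrt8\sqrt{k-1})^2\leq9k$ by Cauchy--Schwarz. \qed

\section{Proof of Proposition \ref{p:key}}\label{a:key}

Write $\Lambda=\Lambda_f$, and define $s_\delta>0$ by $\sinh^2(s_\delta/2)=1/\delta$. Fix $\delta\in(0,1)$ so small that $4\delta s_\delta\leq\eps$, and assume $h\geq s_\delta$. We first show that if $Z=A(h,\theta)$ and $\tau_f(\theta)>\eps\Lambda$, then
\begin{equation}\label{e:descent}
f(o)-f(Z)\geq\big(\eps^2h/16-4/\delta^2\big)\Lambda .
\end{equation}
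Apply a congruence that sends $Z$ to $I$ and the old origin to $\diag(e^h,e^{-h})$. The unit tangent to the circle at $Z$ becomes $\pm U_{\pi/2}$, and the transformed feature is $\Lambda$-Lipschitz on the disc of radius $h$ about $I$. Apply Lemma~\ref{l:minorant} to it, and write
\[
B_j=\begin{pmatrix}\alpha_j&\zeta_j\\ \zeta_j&\beta_j\end{pmatrix},\qquad\sigma_j=\alpha_j+\beta_j .
\]
Note that $\zeta_j$ is also the off-diagonal entry of $T_j$. Our assumption implies
\begin{equation}\label{e:slope}
2\sum_j\gamma_j|\zeta_j|>\eps\Lambda .
\end{equation}

\vskip1ex
$\bullet$ \textbf{Averaging over circles.} Let $0<s\leq h$. By \eqref{e:trace}, the argument of the $j$-th logarithm in \eqref{e:minorant} at $A(s,\vartheta)$ is $X+Y\cos(\vartheta-\psi)$, where $X=1-\sigma_j+\sigma_j\cosh s$ and $0\leq Y\leq\sigma_j\sinh s$. We have
\[
X^2-Y^2\geq(1-\sigma_j)^2+2\sigma_j(1-\sigma_j)\cosh s+\sigma_j^2\geq1 .
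\]
The mean of this logarithm over $\vartheta$ is therefore
\[
\log\frac{X+\sqrt{X^2-Y^2}}2\geq\log\frac{X+1}2=\log\big(1+\sigma_j\sinh^2(s/2)\big).
\]
The left side of \eqref{e:minorant} is at most $s\Lambda$ on this circle. Use $\log(1+x)\geq\frac12\min(1,x)$, first with $s=s_\delta$ and then with $s=s_1<2$. This gives
\begin{equation}\label{e:mass}
\sum_j\gamma_j\min(\delta,\sigma_j)\leq2\delta s_\delta\Lambda\leq\eps\Lambda/2,\qquad\sum_j\gamma_j\sigma_j\leq4\Lambda .
\end{equation}

\vskip1ex
$\bullet$ \textbf{Use of the nesting.} We claim that $\beta_j\leq1-\delta^2$ for all $j$. Suppose that $\beta_i>1-\delta^2$. From
\[
1-\beta_i=(I-T_i)_{22}+\det T_i=(T_i)_{11}+\det(I-T_i)
\]
we get $(T_i)_{11}<\delta^2$ and $(I-T_i)_{22}<\delta^2$. For $j\leq i$, the relation $0\preceq T_j\preceq T_i$ gives $\zeta_j^2\leq(T_j)_{11}(T_j)_{22}\leq\delta^2$. For $j\geq i$, the relation $0\preceq I-T_j\preceq I-T_i$ gives $\zeta_j^2\leq\delta^2$ in the same way. Also $|\zeta_j|\leq\sigma_j$, since $B_j\succeq0$. Thus $|\zeta_j|\leq\min(\delta,\sigma_j)$ for all $j$, and \eqref{e:mass} contradicts \eqref{e:slope}.

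\vskip1ex
$\bullet$ \textbf{Growth towards the origin.} Since $\zeta_j^2\leq\alpha_j\sigma_j$, Cauchy--Schwarz together with \eqref{e:slope} and \eqref{e:mass} yields $\sum_j\gamma_j\alpha_j\geq\eps^2\Lambda/16$. At $\diag(e^h,e^{-h})$, the $j$-th logarithm in \eqref{e:minorant} is at least
\[
\log\big(1-\beta_j+\alpha_j(e^h-1)\big)\geq\log(1-\beta_j)+\log\big(1+\alpha_j(e^h-1)\big)\geq-\beta_j/\delta^2+\alpha_jh .
\]
The last step uses the claim and the concavity of the logarithm. Summing with the weights $\gamma_j$, and using $\sum_j\gamma_j\beta_j\leq4\Lambda$, proves \eqref{e:descent}.

\vskip1ex
$\bullet$ \textbf{Two distant angles are impossible.} Return to the original coordinates. Suppose that $Z,Z'$ on the circle both satisfy \eqref{e:descent} and subtend an angle $\omega\in[\eta,\pi]$ at $o$. Their midpoint $N$ satisfies $\tanh\rho(o,N)=\tanh h\cos(\omega/2)$. Hence $\rho(o,N)\leq C_\eta:=\operatorname{artanh}\cos(\eta/2)$. By convexity,
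\[
f(o)\leq f(N)+C_\eta\Lambda\leq\max\{f(Z),f(Z')\}+C_\eta\Lambda .
\]
This contradicts \eqref{e:descent} once $\eps^2h/16>4/\delta^2+C_\eta$. \qed

\section{Proof of Lemma \ref{l:outer}}\label{a:outer}

Let $Z\in\Omega$ with $Z\neq R$. Apply Lemma~\ref{l:minorant} after the congruence by $Z^{-1/2}$, and put $B_i'=Z^{-1/2}B_iZ^{-1/2}$. Then $\Tr(ZB_i')=\sigma_i$, and $|\nabla f(Z)|\leq\sum_i\gamma_i\sigma_i$ by \eqref{e:trace}. Terms with $\sigma_i=0$ vanish and can be omitted. Since $\log(1-\sigma+\sigma x)\geq\sigma\log x$,
\[
f(y)-f(Z)\geq\sum_i\gamma_i\sigma_i\log\frac{\Tr(yB_i')}{\Tr(ZB_i')}\qquad(y\in\Hy).
\]
To bound one ratio, rescale $B_i'$ to a matrix $B\succeq0$ of trace $1$. Then $\Tr(ZB)\leq e^{2h}$, and $\Tr(y_jB)\geq e^{-S}$ for all $j$. With $\psi$ as in \eqref{e:trace}, all but at most one $j$ satisfy $\cos(2\pi j/t-\psi)\geq-\cos(\pi/t)$. For these,
\[
\Tr(y_jB)\geq\big(1-\cos(\pi/t)\big)\cosh S\geq e^{S-C_t},\qquad C_t=-\log\sin^2\big(\pi/(2t)\big).
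\]
The average of each logarithm over $j$ is therefore at least $(1-2/t)S-C_t-2h$, which is positive for large $S$. It follows that
\[
\big((1-2/t)S-C_t-2h\big)\,|\nabla f(Z)|\leq SG_f+f(o)-f(Z)\leq SG_f+2h\Lambda_f .
\]
As $\Omega$ is convex, $\Lambda_f\leq\sup_Z|\nabla f(Z)|$. The lemma follows for $S\geq t(C_t+4h)$. \qed

\section{Proof of Proposition \ref{p:noise}}\label{a:noise}

Fix an integer $t>\max(8,k)/\eps$. The dataset consists of the points $y_j$ of \eqref{e:outer}, each of weight $1/t$, and the points $x_i$, each of weight
\[
W=\frac{2(1-7/t)S^2}{\kappa\Delta^2}.
\]
The radius $S$ will be large in terms of $h,t,k,\kappa,\Delta,\eps$ only. Translating $F$ does not change $E_F$, so we assume $F(o)=0$. We write $\langle\cdot\rangle$ for the average over $j$, and $\operatorname{Var}_f=\langle f(y_j)^2\rangle-S^2G_f^2$ for the variance of $f$ on the $y_j$.

\vskip1ex
$\bullet$ \textbf{Every minimizer merges two heavy points.} Let $\P$ put the $x_i$ in $k$ different clusters, so that each $y_j$ shares the cluster of some $x_{i(j)}$. Fix a coordinate $f$ of $F$. Lemma~\ref{l:outer} gives $\Lambda_f\leq2G_f$, and so $|f(x_i)|\leq4hG_f$. Convexity along rays from $o$ gives $f(y_j)\geq-S\Lambda_f$, and so $\langle|f(y_j)|\rangle\leq SG_f+2S\Lambda_f\leq5SG_f$.

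Write the $f$-coordinate of the $i$-th centroid as $z_i=f(x_i)+e_i$, and let $e_*=\max_i|e_i|$. The contribution of $f$ to $E_F(\P)$ is
\begin{align*}
W\sum_ie_i^2+\big\langle(f(y_j)-z_{i(j)})^2\big\rangle
&\geq We_*^2+\langle f(y_j)^2\rangle-10SG_f\,(4hG_f+e_*)\\
&\geq\operatorname{Var}_f+S^2G_f^2\,(1-40h/S-25/W).
\end{align*}
For large $S$ the last bracket is at least $1-1/t$. Since $(1-3/t)^2(1-1/t)>1-7/t$, Lemma~\ref{l:outer} gives
\[
E_F(\P)>\sum_f\operatorname{Var}_f+(1-7/t)S^2\Lambda_F^2 .
\]
Now merge the pair provided by \eqref{e:weak}, leave the other $x_i$ as singletons, and put all the $y_j$ in one cluster. This partition has $k$ clusters and costs at most $\sum_f\operatorname{Var}_f+\frac W2\kappa\Delta^2\Lambda_F^2$, which equals the right side above. Hence $\P$ is not a minimizer.

\vskip1ex
$\bullet$ \textbf{Intrinsic costs.} Two heavy points in one cluster contribute at least $W\Delta^2$ to $J$, because $d=\sqrt2\rho$. By \eqref{e:chord}, the $y_j$ have mutual $\rho$-distances at least $2(S-C)$, where $C$ depends only on $t$. So any center in $\SPD(n)$ is at $d$-distance less than $\sqrt2(S-C)$ from at most one of them. Every minimizer $\P$ of $E_F$ thus satisfies
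\[
J(\P)\geq W\Delta^2+2(1-k/t)(S-C)^2 .
\]
Using the $x_i$ as centers gives $J^*\leq2(S+2h)^2$. As $S\to\infty$, the quotient of these two bounds tends to $(1-7/t)/\kappa+1-k/t$, which exceeds $(1-\eps)(1+1/\kappa)$. \qed

\section{Proof of Theorem \ref{t:balls}}\label{a:balls}

In both parts each group has weight $1$, and $\P_0$ denotes the partition into groups.

\vskip1ex
$\bullet$ \textbf{Recovery.} Put $D(x,y)=|F(x)-F(y)|^2$ and $\Theta=4kr^2$. Within a group, $D\leq\Theta$. Between the groups $i$ and $j$, the coordinates $i$ and $j$ alone give $D\geq2(\lambda-2)^2r^2>2\Theta$. Let $C_0(x)$ be the group of $x$, and set
\[
u(x)=\Theta+\sum_{y\in C_0(x)}w(y)D(x,y)\in[\Theta,2\Theta].
\]
Then $D(x,y)-u(x)$ is nonpositive for $y\in C_0(x)$ and positive otherwise. So if $x$ belongs to a cluster $C$ of a partition $\P$,
\[
\sum_{y\in C}w(y)\big(D(x,y)-u(x)\big)\geq\sum_{y\in C_0(x)}w(y)\big(D(x,y)-u(x)\big)=-\Theta,
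\]
with strict inequality unless $C\subseteq C_0(x)$. Multiply by $w(x)/w(C)$ and sum over $x$. By \eqref{e:pair},
\[
2E_F(\P)\geq\sum_xw(x)u(x)-k\Theta=2E_F(\P_0).
\]
Equality forces every cluster to lie in one group. As there are at most $k$ clusters, it forces $\P=\P_0$.

\vskip1ex
$\bullet$ \textbf{Failure.} Fix an integer $t>6/\eps$. Put $q=\lfloor(k-t)/2\rfloor$ and $\varrho=1/((1-\eps)\sqrt k)$. Take the points of Lemma~\ref{l:pairs} with accuracy $1/q$, and add $o$ if $k-t$ is odd. Each of these $k-t$ points is a group. The other $t$ groups are the pairs $\{y_j,y_j'\}$, with weights $1/2$, where $y_j'=A(S+2\varrho,2\pi j/t)$. For large $S$ the dataset is $(1-\eps)\sqrt k$-separated, with $r=\sqrt2\varrho$.

We have $J(\P_0)=2t\varrho^2$. Any other partition has a cluster that meets two groups, and so costs at least $(1-2\varrho)^2/2$. Thus $\P_0$ is the only minimizer of $J$ for large $k$.

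For any feature, convexity along rays gives $f(y_j')-f(y_j)\geq(2\varrho/S)(f(y_j)-f(o))$. By Lemma~\ref{l:outer}, the average of the left side over $j$ is at least $2\varrho(1-3/t)\Lambda_f$. Apply Jensen's inequality and sum over the coordinates of $F$. We find an index $j$ with
\[
\tfrac14|F(y_j')-F(y_j)|^2\geq\varrho^2(1-3/t)^2\Lambda_F^2\geq\Big(\frac{1-\eps/2}{1-\eps}\Big)^2\frac{\Lambda_F^2}k .
\]
The left side is the decrease of $E_F$ when this group is split. By \eqref{e:budget}, some pair $a_i,b_i$ can be merged with an increase of at most $\frac12(q^{-1}+q^{-2})\Lambda_F^2=(1+o(1))\Lambda_F^2/k$. For $k\geq k_0(\eps)$, doing both keeps $k$ clusters and strictly lowers $E_F$. Hence $\P_0$ is not an FMC partition. \qed

\end{document}
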